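# Particle Permutation with One Obstacle: Optimal Moves in a Minimal Box

Claude

*Autonomous unpublished manuscript*

## Abstract

We study labeled unit particles that all slide maximally in one of four directions when a global signal is given. Known workspaces that perform every permutation of an $a\times b$ matrix of $N=ab$ particles are either compact and slow, or fast and large. We show that one obstacle in a rectangular box removes this tradeoff.

Let $b\ge a\ge a_0$, where $a_0$ is an absolute constant. Put the matrix in a box that is one column wider, and block one cell near the middle of the spare column. Then every permutation can be performed in $O(N\log N)$ moves. This bound is asymptotically optimal over all workspaces, no box with fewer cells works, and the obstacle is necessary.

For $b\le a^{3/2}$, which includes square matrices, the proof is elementary and finds the moves in polynomial time. For longer matrices we prove that the moves exist, using a covering theorem for finite simple groups.

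## 1 Introduction

Particles steered by gravity or by a magnetic field cannot be addressed one at a time. In an empty box, a rectangular array of them travels as a rigid block. To rearrange it, the environment has to break the symmetry.

Becker, Demaine, Fekete, Lonsford, and Morris-Wright [1] designed workspaces in which every permutation of a matrix of $N$ particles is performed by some command sequence. One design has $O(N)$ obstacles and takes $O(N^2)$ moves. Another has $O(N^2)$ obstacles and takes the optimal $O(N\log N)$ moves. They describe this as a tradeoff between obstacles and moves. They also recall that a single obstacle gives position control if particles can be stopped after one unit step, which their model does not allow. This leads to three questions.

1. With maximal moves, how many obstacles must be placed in a box to obtain all permutations?
2. How much empty space must the box contain?
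3. How many additional moves does such a minimal workspace cost?

For matrices with both sides sufficiently long, the answers are one obstacle, one spare line, and a constant factor. Let $W(a,b)$ be the box with rows $1,\dots,a$ and columns $1,\dots,b+1$, with one obstacle in column $b+1$ and row $2\lfloor (a+2)/4\rfloor$. The matrix occupies columns $1,\dots,b$.

**Theorem 1.** *There is a constant $a_0$ such that, for all $b\ge a\ge a_0$, every permutation of the $a\times b$ matrix can be performed in $W(a,b)$ by $O(N\log N)$ moves, where $N=ab$. If $b\le a^{3/2}$, such a sequence can be computed in polynomial time.*

The table compares this with earlier workspaces for $a\le b$. Wall cells count as obstacles.

| Workspace | Moves | Obstacles | Area |
|---|---|---|---|
| [1, Theorem 6] | $O(N^2)$ | $O(N)$ | $O(N^2)$ |
| [1, Theorem 8] | $O(N\log N)$ | $O(N^2)$ | $O(N^3)$ |
| [2] and [3, Theorem 6] | $O(N^2)$ | $O(a+b)$ | $O(N)$ |
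| [3, Theorem 4] | $O(N\log N)$ | $O(N)$ | $O(Na)$ |
| Theorem 1 ($a\ge a_0$) | $O(N\log N)$ | $O(a+b)$, one inside the box | $N+a$ inside the walls |

The main difficulty is that the moves we use cannot be undone, and each of them disturbs several distant parts of the matrix. We therefore begin by placing some particles correctly while others are scrambled, and repair the damage at the very end.

Sections 2 and 3 give the model and related work. Section 4 introduces two basic operations. Section 5 uses them to control a memory of $O(b)$ cells, and Section 6 routes the whole matrix through this memory. Section 7 performs the final repair and gives the matching lower bounds.

## 2 Problem Definition

We use the model of [1].

1. A workspace is a bounded set of grid cells. Each cell is an obstacle, is empty, or holds one labeled particle. A *box* is a rectangle of cells surrounded by walls.
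2. The moves are $u,d,\ell,r$ (up, down, left, right).
3. In a move, every particle slides until it is stopped by a wall, an obstacle, or a stopped particle.

A *shape* is a set of occupied cells. A *loop* is a move sequence that restores a given shape, and we identify it with the permutation of cells that it performs. Products are read from left to right. The inverse of a loop is not assumed to be available. We regard $\operatorname{Sym}(Z)$ and $\operatorname{Alt}(Z)$ as fixing all cells outside $Z$.

Throughout, $b\ge a$, the number $a$ is sufficiently large, and all implied constants are absolute. Put
$$n=b-1,\qquad k=\lfloor (a+2)/4\rfloor,\qquad q=2k,\qquad L=q-1,\qquad U=a-q .$$
The obstacle is at $(b+1,q)$, with $L$ rows below it and $U$ rows above it. We have $L-1\le U\le L+2$ and $n\ge 4k-3$.

Write $B_y=(b,y)$ and $E_y=(b+1,y)$. For $i\ne q$, the *pipe* $R_i$ has first cell $(1,i)$ and last cell $(n,i)$. The *return pipe* $Q$ has cells $Q_x=(x,q)$ for $1\le x\le n$, and it advances toward $Q_1$.

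## 3 Related Work

**Permutation workspaces.** Zhang, Chen, Qi, and Balkcom [2] reduced the area in [1] to $O(N)$, with $O(N^2)$ moves. The closest work is by Fekete, Friemel, Reinhardt, and Scheffer [3]. They give hole-free workspaces that achieve either linear area or an optimal number of moves. Our workspace is also hole-free and achieves both. When $a$ is bounded, the case that Theorem 1 excludes, their Theorem 4 is already optimal up to constant factors in moves, area, and total obstacle count.

**Few obstacles.** Position control with one obstacle and unit steps is due to Becker et al. [4]. Akitaya et al. [5] study labeled particles under maximal moves in an empty box. Akitaya, Löffler, and Viglietta [6] obtain large permutation groups in a different model, where a sweeping line pushes the blocks.

**Sorting and routing.** Radix sort is used for tilt workspaces in [3], and for the torus puzzle by Caporrella and Leucci [7]. We also use three-stage routing in the style of Clos [8], Batcher's sorting network [9], and the classical construction of a 3-cycle as a commutator. For $b>a^{3/2}$ we use a theorem of Gill, Lifshitz, Pyber, and Szabó [10].

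## 4 Pumps and Folds

In *shape $j$*, columns $1,\dots,n$ are full, column $b$ is filled to height $a-j$, and column $b+1$ is filled to height $j$. The matrix is shape $0$. Define the *pump* $P=\langle r,d,\ell,d\rangle$ and the *fold* $F=\langle u,\ell,d\rangle$.

```
shape 1   r       d       l       d       u       l       d
ooo..   ..ooo   ..ooo   ooo..   ooo..   oooo.   oooo.   ooo..
oooo.   .oooo   .oooo   oooo.   ooo..   oooo.   oooo.   oooo.
oooo#   oooo#   .ooo#   ooo.#   oooo#   oooo#   oooo#   oooo#
oooo.   .oooo   .oooo   oooo.   oooo.   ooooo   ooooo   oooo.
oooo.   .oooo   ooooo   ooooo   ooooo   ooo.o   oooo.   oooo.
ooooo   ooooo   ooooo   ooooo   ooooo   ooo..   ooo..   ooooo
```
*Figure 1: A pump followed by a fold in a small box. The obstacle is `#`.*

**Lemma 2.**
*(a) If $j<L$ and $j\le U$, then $P$ takes shape $j$ to shape $j+1$. With $i=j+1$, its only effect is to advance the particles one place along the path*
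$$B_{a-j}\to\dots\to B_q\to Q_n\to\dots\to Q_1\to(1,i)\to\dots\to(n,i)\to B_i\to E_i .$$
*(b) If $L/2<j\le L$, then $F$ takes shape $j$ to shape $L-j$. It removes the lowest $2j-L$ particles from column $b+1$ and inserts them, in order, at the bottom of column $b$.*

**Proof.** (a) Under $r$, row $q$ and the full rows $1,\dots,j$ stay in place. The top $j$ rows move by two cells and the others by one. Under $d$, only the particle at $(1,q)$ moves, and it falls to $(1,j+1)$. Under $\ell$, the now full row $j+1$ stays, row $q$ moves one cell, and the rows displaced earlier return. The last move closes the gap at $B_q$.

(b) After $u$, column $b$ occupies rows $j+1,\dots,a$, and column $b+1$ occupies rows $L-j+1,\dots,L$. Under $\ell$, the particles of column $b+1$ in rows $L-j+1,\dots,j$ enter column $b$. Then both columns fall. ∎

Reflection exchanges $L$ and $U$. It gives the same statements for $\bar P=\langle r,u,\ell,u\rangle$ and $\bar F=\langle d,\ell,u\rangle$ on the reflected shapes.

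From now on, loops start at the *base shape* $k-1$. For $t=2s+1$ with $3s+1<k$, define the loop
$$g_t=P^{s+1}FP^{s}.$$
Lemma 2 gives the following two properties.

* **(G1)** The pipe $Q$ advances by $t$ cells. The particles leaving it enter $R_k,\dots,R_{k+s},R_{k-s},\dots,R_{k-1}$, in this order. Each of these pipes advances by one cell, and its last particle ends in column $b$ below row $q$. The other pipes are fixed.
* **(G2)** The particles in $B_{q+1},\dots,B_{q+s}$ enter $Q$. They are replaced by those from $B_{q-s},\dots,B_{q-1}$. Higher cells of column $b$ are fixed.

We call $g_1$ and $g_3$ *steps*. The step $g_1$ rotates two rings by one place:
$$\text{main ring: } B_{k+1}\to\dots\to B_q\to Q\to R_k\to B_{k+1},$$
$$\text{small ring: } B_1\to\dots\to B_k\to E_{k-1}\to\dots\to E_1\to B_1 .$$
Their lengths are $2n+k$ and $2k-1$. The step $g_3$ advances the pipes as in (G1), and otherwise acts as follows.

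| From | To |
|---|---|
| $Q_1,\ Q_2,\ Q_3$ | first cells of $R_k,\ R_{k+1},\ R_{k-1}$ |
| last cells of $R_k,\ R_{k+1},\ R_{k-1}$ | $B_{k+3},\ B_{k+4},\ B_{k-1}$ |
| $B_y$ with $y\le q-4$, $y\notin\{k-4,k,k+1\}$ | $B_{y+3}$ |
| $B_k,\ B_{k+1},\ B_{k-4}$ | $E_{k-3},\ E_{k-2},\ E_{k-1}$ |
| $B_{q-2},\ B_{q-1}$ | $B_q,\ B_{q+1}$ |
| $B_q,\ B_{q+1},\ B_{q-3}$ | $Q_{n-2},\ Q_{n-1},\ Q_n$ |
| $E_y$ | $B_y$ if $y\le3$, otherwise $E_{y-3}$ |

**Lemma 3.** *Exactly one of $g_1,g_3$ is an odd permutation.*

**Proof.** List the particles of the pipes first, then those of column $b$, then those of column $b+1$, reading columns upward. A pump moves the entry for $B_q$ past $U$ entries to the end of the list, and then performs a cycle of length $2n+2$. So all pumps have the same sign. The loop $g_{2s+1}$ has an odd number of pumps, and its fold moves an odd number of entries past $a-k-s$ others. Its sign therefore alternates with $s$. ∎

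## 5 A Memory

Both steps fix every cell outside the *core*
$$Y_0=Q\cup R_{k-1}\cup R_k\cup R_{k+1}\cup\{B_1,\dots,B_{q+1}\}\cup\{E_1,\dots,E_{k-1}\}.$$
We call $R_{k-1}$ and $R_{k+1}$ the *side pipes*. Only $g_3$ advances them. Put $m=\lfloor n/200\rfloor$.

### 5.1 Sorting in the Core

We use two procedures, each taking $O(n)$ steps.

**Capture.** Suppose some marked particles lie in $Q_2,\dots,Q_n$ at pairwise distances at least three. Apply $g_3$ when $Q_2$ is marked, and $g_1$ otherwise. The marked particles enter $R_{k+1}$ in order, at the cost of one $g_3$ each.

**Release.** Suppose the marked particles lie in the first $\lambda\le n/4$ cells of $R_{k-1},R_k,R_{k+1}$. Repeat $g_3$. All particles of one pipe follow the same route, which climbs column $b$ and enters $Q$. From $B_y$, for $y\in\{k-1,k+3,k+4\}$, this takes between $(q-y)/3$ and $(q-y+5)/3$ steps. The three travel times thus differ by at most three. We stop when all marked particles lie in the last $3\lambda+9$ cells of $Q$. Consecutive particles of one pipe are then exactly three apart, in their original order.

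**Lemma 4.** *Any set of at most $m$ particles of the core can be brought into the first $10m$ cells of the side pipes in $O(n\log n)$ steps.*

**Proof.** Call these particles *wanted*. We first clear the side pipes of them. Apply $g_3$ if neither $Q_2$ nor $Q_3$ is wanted, and $g_1$ otherwise. In $T$ steps, a particle passes through $Q$ at most $3T/n+2$ times, and each passage forces at most two applications of $g_1$. So at least $n$ of the first $2n$ steps are $g_3$. After them, the side pipes contain no wanted particle.

We now work in rounds. Suppose $f\ge1$ wanted particles are outside the side pipes. At least $f/3$ of them lie in the main ring, in the small ring, or in the single cell $B_{q+1}$.

* In the first case, do nothing.
* In the second case, rotate with $g_1$ until the $\lfloor k/2\rfloor$ cells just below $B_k$ hold at least $f/15$ wanted particles. Mark those in the best residue class of heights modulo four. Apply $g_3$ when $B_{k-1}$ is marked, and $g_1$ otherwise, until all marked particles have passed $B_{k-1}$. They rise together, each jumping from $B_{k-1}$ to $B_{k+2}$, and all end in the main ring.
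* In the third case, apply $g_3$ once. This moves the particle into $Q$.

In every case, the main ring now contains $f_1\ge f/60$ wanted particles, and we have used $g_3$ at most $f_1$ times. Rotate until $Q_2,\dots,Q_n$ hold at least a third of them. Capture those in the best residue class modulo three.

The round captures some number $c\ge f_1/9\ge f/540$ of wanted particles and uses $g_3$ at most $10c$ times. Inductively, no wanted particle ever leaves a side pipe: completed rounds use $g_3$ at most $10m$ times in total, and one further round uses it at most $2m$ times. Hence $O(\log n)$ rounds suffice, and each takes $O(n)$ steps. ∎

**Lemma 5.** *Any list of at most $m$ distinct particles of the core can be placed, in order, in $Q_1,Q_2,\dots$ in $O(n\log n)$ steps.*

**Proof.** Apply Lemma 4 and release. The listed particles now lie in a window of $\lambda=50m$ consecutive cells of $Q$. Rotate with $g_1$ until the contents of this window fill the first $\lambda$ cells of $R_k$. Release and capture them, so that they fill the first $\lambda$ cells of $R_{k+1}$.

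Number these particles $0,\dots,\lambda-1$, beginning with the list. We perform radix sort, starting with the least significant bit. For each bit, release all $\lambda$ particles and capture those whose bit is zero.

The other particles stay in the main ring, in order. None reaches the end of $R_k$ during the capture, since $3\lambda<n$. Two consecutive ones with $c$ captured particles between them were at distance $3c+3$, and are now at distance $c+3$. We can therefore rotate them back into $Q$ and capture them too. This is a stable partition, and it takes $O(n)$ steps.

After the last bit, release the sorted particles and rotate the first one to $Q_1$. Then $g_3^{\lambda}$ puts them in consecutive cells of $R_k$. Finally, rotate the first one to $Q_1$ again. ∎

### 5.2 Enlarging the Controlled Region

Let $X$ be the union of the ten pipes $R_i$ with $2\le|i-k|\le6$. Put
$$Y=Y_0\cup\{B_{q+2},\dots,B_{q+6}\},\qquad Z=X\cup Y.$$
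We call $Z$ the *memory*. We have $|X|=10n$ and $|Y|=4n+3k+5\le4.8n$. The loop $g_{13}$ belongs to $\operatorname{Sym}(Z)$.

**Lemma 6.** *Let $T=X$, or let $T\subseteq Z$ have at most $5n$ cells. Any assignment of distinct particles of $Z$ to the cells of $T$ is produced by a loop in $\operatorname{Sym}(Z)$ with $O(n\log n)$ moves.*

**Proof.** First let $T=X$. Put $\mu=\lfloor m/100\rfloor$ and $c=\lceil n/\mu\rceil+1=O(1)$. Extend each pipe of $X$ beyond its last cell by imaginary cells, to a total length of $c\mu$. Assign distinct particles of the core to the imaginary cells. This gives an array of $c$ *chunks*, each with ten rows and $\mu$ columns. The last chunk is entirely imaginary. We also allow up to $10\mu$ further particles of $Y$ to be *reserved*.

A *turn* rotates the array cyclically by one chunk, as follows.

1. Use Lemma 5 to load $Q_1,\dots,Q_{13\mu}$, putting the particles of the last chunk in the places that (G1) sends to the appropriate pipes. Apply $g_{13}^{\mu-1}$.
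2. Call a particle *protected* if it is reserved, belongs to an imaginary cell outside the old last chunk, or has just left $X$. There are at most $30\mu$ such particles. Use Lemma 5 to keep the contents of $Q_1,\dots,Q_{13}$ in place and put all other protected particles of the core behind them. Apply $g_{13}$.

The particles that left $X$ take over the first $\mu$ imaginary columns. By (G1) and (G2), all reserved particles and all particles of imaginary cells end the turn in the core. A turn takes $O(n\log n)$ moves. Between turns, we may reassign the cells of the last chunk to core particles not used elsewhere in the array.

Extend the desired assignment to the whole array, and treat its chunks one at a time. Reserve those target particles of the current chunk that are outside the array. During one revolution, remove and reserve its other targets as they appear in the last chunk, replacing them by unused, unreserved core particles. During the next revolution, assign the targets to their chunk. Finished chunks are unaffected, so $2c^2$ turns suffice.

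Now let $|T|\le5n$. Since $|X\setminus T|\ge|Y|$, the first case gives a loop $\varphi$ that sends $Y$ into $X\setminus T$. Then $\varphi^{-1}(T)\subseteq X$. Fill $\varphi^{-1}(T)$ appropriately by the first case, and apply $\varphi$. ∎

## 6 Matrices

In this section we treat all elements of $\operatorname{Sym}(Z)$ as available. Section 7 removes this assumption.

Call a loop *tame* if it has $O(n)$ moves and sends at most $5n$ particles out of $Z$. For the second condition, it suffices that at most $n/100$ particles leave each pipe of $X$. The *cost* of a permutation is the least number of factors needed to write it as a product of tame loops and elements of $\operatorname{Sym}(Z)$.

### 6.1 Two Facts about Permutations

**Lemma 7.** *Suppose that for every cell $z\notin Z$, either $\psi(z)=\psi'(z)$ or both images lie in $Z$. Then $\psi'\in\operatorname{Sym}(Z)\,\psi\operatorname{Sym}(Z)$.*

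**Proof.** Both permutations fill the same outside cells from $Z$. Choose $\sigma\in\operatorname{Sym}(Z)$ so that $\sigma\psi$ and $\psi'$ fill each such cell from the same source. They then differ only by a final permutation of $Z$. ∎

**Lemma 8.** *Let $\Omega,D_1,\dots,D_c$ be disjoint sets with $|D_i|\le|\Omega|/2$. Let $\varphi_1,\dots,\varphi_c$ be permutations of their union with $\varphi_i(D_i)\subseteq\Omega$, and $\varphi_i(D_j)=D_j$ for $j\ne i$. Then every permutation of the union is a product of $O(c^2)$ factors taken from $\operatorname{Sym}(\Omega)$ and the $\varphi_i$. For $c=1$, it lies in $\operatorname{Sym}(\Omega)\,\varphi_1\operatorname{Sym}(\Omega)\,\varphi_1\operatorname{Sym}(\Omega)$.*

**Proof.** A suitable element of $\operatorname{Sym}(\Omega)$ followed by $\varphi_j$ empties $D_j$ into $\Omega$. It refills $D_j$ with any chosen particles of $\Omega$, in any order.

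In phase $i=1,\dots,c$, do this for $j=i,i+1,\dots,c$, always refilling with particles not destined for $D_i$. There are enough of these, since $|\Omega|-|D_i|\ge|D_j|$. All particles destined for $D_i$ are now in $\Omega$, and one more use of $\varphi_i$ places them. Later phases permute $D_i$ in a way known in advance, for which we compensate. Finally, arrange $\Omega$. ∎

### 6.2 A Band of Rows

Put $\nu=\lceil n/k\rceil$ and $h=\lceil n/(10\nu)\rceil+1$, so that $k/20\le h\le k/10+2$. For $1\le e\le h$, *level $e$* consists of the two pipes $R_{k-6-e}$ and $R_{k+6+e}$. Let $V$ be the union of the $h$ lower pipes.

**Lemma 9.** *Every element of $\operatorname{Sym}(Z\cup V)$ has cost $O(a)$.*

**Proof.** Close each of the $2h$ pipes into a cyclic *wheel* of length $10\nu h$ by adding private cells of $Z$. Each wheel needs between $10\nu$ and $20\nu$ private cells. The total is between $2n$ and $5n$.

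Fix $e$, and put $s=6+e$ and $t=2s+1$. Then $t\le k/2$, so $t\nu\le n$. Apply the tame loop $g_t^{\nu-1}$. By (G2), the original contents of $B_{q+1},\dots,B_{q+s}$ are now in $Q$, beyond $Q_t$. Swap them into $B_{q-s},\dots,B_{q-1}$ with an element of $\operatorname{Sym}(Z)$, and apply $g_t$.

This restores column $b$ above row $q$. It advances each pipe of levels $1,\dots,e$ by $\nu$ cells, feeding it with particles that started in $Q$. All other cells outside $Z$ are fixed. By Lemma 7, rotating the wheels of levels $1,\dots,e$ by $\nu$ places, and doing nothing else, has cost $O(1)$.

Divide each wheel into $h$ intervals of length $10\nu$, one of which lies in $Z$. Join corresponding intervals of the two wheels of a level into a *bin*. We obtain an $h\times h$ array of bins, with one row per level and one column inside $Z$. The cyclic shift $\rho_e$ of its first $e$ rows by one bin has cost $O(1)$.

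Let $G$ be the group of all permutations of the wheel cells that preserve each column of bins. Every element of $G$ has cost $O(h)$, since $\rho_h$ brings the columns into $Z$ one after another. The shear $\sigma=\rho_1\cdots\rho_h$ also has cost $O(h)$, and it shifts the rows by distinct amounts modulo $h$.

We claim that $G\sigma G\sigma G$ contains every permutation of the wheel cells. Given a permutation, form a bipartite multigraph with one edge per particle, joining its initial column to its final column. This graph is regular of degree $20\nu h$. By König's edge-coloring theorem, it splits into $h$ regular subgraphs of degree $20\nu$.

The shear sends exactly one bin from each column to each column. The first factor from $G$ can therefore send subgraph $j$ to column $j$ through the first shear. The second factor sends each particle to its final column through the second shear. The third factor puts it in its cell. This proves the claim.

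It remains to add the non-private cells of $Z$. Split them into $O(1)$ sets of at most $n$ cells. Each set can be swapped with private cells at cost one, so Lemma 8 applies. ∎

### 6.3 The Remaining Rows

Let $D^*$ consist of the top $U-L+1\le3$ occupied cells of column $b$ in the base shape.

**Lemma 10.** *There is a loop $w$ with $O(a)$ moves that fixes $D^*$ and has the following properties.*

1. *It advances $Q$ by $p$ cells, where $a-3\le p\le a-1$, and moves the contents of every other pipe by one cell.*
2. *For $3\le i\le k-1$, the pipe $R_i$ is fed from $Q$. The particle leaving it ends in $B_i$, and enters $Q$ during the next application of $w$.*
3. *Every particle outside $Z\cup D^*$ enters $Q$ within $O(n)$ applications of $w$.*

**Proof.** Starting from the matrix, write $c_y$ for the particle in $B_y$, and $o_i$ for the particle that leaves $R_i$. By Lemma 2, the sequence $P^LF$ restores the matrix shape. It sends $c_q,\dots,c_{q+L-1}$ into $Q$, replaces them by $o_1,\dots,o_L$, and fixes the rest of column $b$.

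*Case $U\le L+1$.* By symmetry, $\bar P^U\bar F$ sends $c_q,\dots,c_{q-U+1}$ into $Q$ and replaces them by the outputs of the upper pipes. Put
$$w=P^kF\cdot\bar P^U\bar F\cdot P^{k-1}.$$
Here $p=L+U=a-1$. Every output of a pipe enters $Q$ by the end of the next application. The only particles that never enter $Q$ are the $c_y$ with $y\ge q+L$ or $y\le q-U$. In the base shape, they stay in $D^*$ and in $\{E_1,E_2\}\subseteq Z$, respectively.

*Case $U=L+2$.* From the matrix, $\bar P^{L+1}$ sends $c_1,\dots,c_q$ into $Q$. After $\langle d,\ell\rangle$, the particle $c_{q+2}$ is in $E_{q+1}$, and column $b$ reads upward
$$c_{q+1},\ o_{q+2},\dots,o_a,\ c_{q+3},\dots,c_a .$$
Now apply $P$. The first particles of rows $q$ and $q+1$ fall into rows $1$ and $2$. The particle $o_{a-1}$ enters $Q$, and $o_a$ enters $R_{q+1}$, which moves one cell to the left. The result is shape $2$. Column $b+1$ reads $c_{q+1},o_{q+2}$, and column $b$ reads
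$$o_1,\ o_2,\ o_{q+3},\dots,o_{a-2},\ c_{q+2},\dots,c_a .$$
Continuing with $P^{L-2}F$ would send $c_{q+2},\dots,c_{a-3}$ into $Q$ and restore the matrix shape, with column $b$ reading
$$c_{q+1},\ o_{q+2},\dots,o_{a-2},\ o_1,\dots,o_L,\ c_{a-2},c_{a-1},c_a .$$
Accordingly, put
$$w=P^kF\cdot\bar P^{L+1}\langle d,\ell\rangle P\cdot P^{k-3}.$$
Here $p=a-3$. A particle can traverse $R_a$, $R_{q+1}$, and $R_2$ in succession. Apart from this, every output of a pipe and every particle of column $b$ outside $D^*$ enters $Q$ within $O(1)$ applications.

In both cases, for $3\le i\le k-1$, the output $o_i$ ends $w$ in $B_i$. The next fold lifts it to $B_{q+i-1}$, and the following pump into row $i$ sends it into $Q$. This gives property 2. ∎

**Theorem 11.** *Every permutation of the base shape has cost $O(a)$.*

**Proof.** Put $v=\lfloor n/p\rfloor\ge1$ and $\lambda=\lfloor n/v\rfloor=\Theta(a)$. The loop $w^v$ is tame. Since $pv\le n$, a particle that enters $Q$ during $w^v$ is still there at its end. Hence every particle outside $Z\cup D^*$ reaches $Z$ within $O(\lambda)$ applications of $w^v$.

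Follow $w^v$ by the inverse of its first-return map on $Z$. We obtain a permutation $\psi$ of cost at most two. Apart from the fixed cells of $D^*$, each cycle of $\psi$ contains exactly one cell of $Z$, its *port*. Each cycle has length at most $C\lambda$, for an absolute integer constant $C$.

By property 2 of Lemma 10, $V$ is covered by $hv=\Omega(n)$ *inner* cycles. Each consists of its port and at least $\lambda$ cells of $V$. Call a cycle *outer* if it contains a cell outside $Z\cup V\cup D^*$. There are at most $|Z|=O(n)$ outer cycles. Divide them into $O(1)$ groups of at most $hv/(2C)$ cycles each.

Let $D_i$ be the union of the cycles in group $i$. Let $\Omega$ be $Z\cup V$ without the outer ports. Then $|D_i|\le hv\lambda/2\le|\Omega|/2$.

To define $\varphi_i$, give each cycle of group $i$ its own $C$ inner cycles as partners. Apply $\psi$ a total of $C\lambda$ times, divided into $C$ periods of length $\lambda$. After each application in period $j$, inspect the port of each cycle of the group. If it holds a particle that started in $D_i$, swap it with the particle at the port of the $j$th partner.

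All swaps at one time form a single element of $\operatorname{Sym}(Z)$. An inner cycle is longer than a period, so it never hands back a particle that it received. Thus $\varphi_i(D_i)\subseteq\Omega$, the other sets $D_j$ are preserved, and $\varphi_i$ has cost $O(a)$. Lemmas 8 and 9 now give every permutation fixing $D^*$ at cost $O(a)$.

Finally, consider
$$\varphi^*=P^kF\cdot\bar P^4\cdot P\cdot P^{k-6}.$$
After $\bar P^4$, the particles of $D^*$ are among the top three particles of column $b+1$. In the following $P$, the first downward move drops five particles to the bottom of column $1$ and lowers column $2$ by four cells. The top four rows are left with $n$ particles each, so $\ell$ brings their last particles to column $n$. The outcome is shape $5$.

Hence $\varphi^*$ is a loop that sends $D^*$ into the top pipes. Only $O(1)$ particles leave $X$, so it is tame. One more application of Lemma 8 completes the proof. ∎

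## 7 The Final Repair

**Lemma 12.** *For every permutation $\pi$ of cost $c$, there is a loop with $O(cn\log n)$ moves that leaves the same particle as $\pi$ in every cell outside $Z$.*

**Proof.** Follow a factorization of $\pi$, maintaining agreement outside $Z$. The actual and the intended configuration then have the same set of particles in $Z$. Skip all factors from $\operatorname{Sym}(Z)$. Before each tame loop, use Lemma 6 to put the intended particles on the at most $5n$ cells that it sends out of $Z$. ∎

It remains to perform one exact permutation of $Z$. We give two methods.

### 7.1 An Explicit Method

**Lemma 13.** *Every element of $\operatorname{Sym}(Z)$ is performed by a loop with $O((n^2/k)\log^3n)$ moves, which can be computed in polynomial time.*

**Proof.** Put $\gamma=g_1g_3$ and $\gamma'=g_3g_1$. These advance each pipe by the same amount. They also agree in the last two columns, except within bounded distance of rows $1$, $k$, and $q$. They differ on $Q_2$. Hence $\gamma'=\kappa\gamma$, where $\kappa\ne\mathrm{id}$ has a support $S\subseteq Y_0$ of bounded size.

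*Blocks.* Every cycle of $\gamma$ in the core traverses $Q$ or the occupied part of column $b+1$, at four cells per application. It therefore has length at least $c=\lfloor k/5\rfloor$. It follows that each of the sets $\gamma^{-i}(S)$, for $0\le i<c$, meets at most $2|S|^2$ of the others. Choose $\Omega(k)$ disjoint ones.

A *block* uses Lemma 6 to put chosen particles on these sets, and then runs $\gamma^c$. It takes $O(n\log n)$ moves. It causes $\Omega(k)$ arbitrary disjoint tuples of particles to occupy $S$, each just before a designated copy of $\gamma$.

Concatenate blocks into a fixed loop $\beta$, and name particles by their starting cells. Replacing some designated copies of $\gamma$ by $\gamma'$ changes $\beta$ into $\kappa_1\cdots\kappa_j\beta$. Here the $\kappa_i$ are the copies of $\kappa$ on the corresponding tuples, in chronological order. We can thus install prescribed conjugates of $\kappa$ as switches, and set them independently afterward.

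*Gates.* If $\tau$ exchanges a cell of $S$ with a cell outside $S$, then $\kappa^{-1}\cdot\tau\kappa\tau$ is a 3-cycle. Both factors are conjugates of $\kappa$. So any product of two disjoint transpositions is a product of four conjugates of $\kappa$, involving $O(1)$ particles. Consequently, $O(n/k)$ blocks install any family of disjoint double transpositions as independently switchable gates.

*Networks.* Set aside a pair of cells of $Z$, and let $\tau_0$ exchange them. Batcher's network [9] on the other cells has $O(\log^2n)$ layers of disjoint transpositions. Suitable choices of these transpositions give any permutation.

For a layer $\tau_1,\dots,\tau_j$, install the gates $\tau_{i-1}\tau_i$, first for odd $i$ and then for even $i$. They produce every even subproduct of $\tau_0,\dots,\tau_j$. The network thus produces every even permutation that fixes the chosen pair pointwise.

Three such networks, for three disjoint pairs, produce all of $\operatorname{Alt}(Z)$. Indeed, the first two can deliver the particles destined for the third pair, and the third arranges the rest.

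We obtain the entire coset $\operatorname{Alt}(Z)\beta$ with $O((n/k)\log^2n)$ blocks. Prefixing the odd step from Lemma 3 gives the other coset. All constructions are explicit. ∎

### 7.2 A Method for Long Matrices

We use the following result of Gill, Lifshitz, Pyber, and Szabó [10], stated in this form in [11, Theorem 1.3].

> For every $\varepsilon>0$ there is a constant $C$ with the following property. If $G$ is a nonabelian finite simple group and $A\subseteq G$ has at least $\max(|G|^{\varepsilon},2)$ elements, then $G$ is a product of $C$ conjugates of $A$.

**Lemma 14.** *Every element of $\operatorname{Sym}(Z)$ is performed by a loop with $O(n\log n)$ moves.*

**Proof.** By Lemma 6, for each $\pi\in\operatorname{Alt}(X)$ there is a loop with $O(n\log n)$ moves that acts as $\pi$ on $X$. It permutes $Y$ in some uncontrolled way. Since $|Y|\le|X|/2$, there is a set $A\subseteq\operatorname{Alt}(X)$ with
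$$|A|\ge|\operatorname{Alt}(X)|/|Y|!\ge|\operatorname{Alt}(X)|^{1/2}$$
whose loops all have the same effect on $Y$.

Write $\operatorname{Alt}(X)$ as a product of $C$ conjugates of $A$. Fix loops for the conjugating elements and for their inverses on $X$. The total effect on $Y$ is then independent of the choices from $A$. So there is one $\eta\in\operatorname{Sym}(Y)$ such that every element of $\operatorname{Alt}(X)\eta$ takes $O(n\log n)$ moves.

Lemma 6 also gives a loop $\varphi$ that sends $Y$ into $X$. Put $\varphi'=\eta\varphi$. With $O(n\log n)$ moves we can perform every product
$$\pi_1\varphi'\pi_2\varphi'\pi_3\,\eta,\qquad \pi_1,\pi_2,\pi_3\in\operatorname{Alt}(X).$$
By Lemma 8, every element of $\operatorname{Sym}(Z)$ has the form $\pi_1\varphi'\pi_2\varphi'\pi_3$ with $\pi_i\in\operatorname{Sym}(X)$. At least two cells of $X$ are sent into $X$ by $\varphi'$, so their transposition can be moved across $\varphi'$. We may therefore take $\pi_1$ and $\pi_2$ even. If the product is even, so is $\pi_3$. This gives $\operatorname{Alt}(Z)\eta$, and Lemma 3 gives the other coset. ∎

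**Proof of Theorem 1.** The sequence $P^{k-1}$ takes the matrix to the base shape, and $P^kF$ takes the base shape back to the matrix. It suffices to perform an arbitrary permutation in between.

By Theorem 11 and Lemma 12, $O(an\log n)=O(N\log N)$ moves place all particles outside $Z$ correctly. These moves are computable in polynomial time. Lemma 14 repairs $Z$ with $O(n\log n)$ further moves. If $b\le a^{3/2}$, use Lemma 13 instead. It takes $O((b^2/a)\log^3b)=O(N)$ moves and is computable in polynomial time. ∎

### 7.3 Optimality

**Theorem 15.** *Consider a workspace that performs every permutation of an $a\times b$ matrix, where $2\le a\le b$.*

1. *Some permutation requires $\Omega(N\log N)$ moves.*
2. *There are at least $2b$ obstacles, counting wall cells.*
3. *If the workspace is a box, it has at least $N+a$ cells and contains an obstacle.*

**Proof.** The first claim is the counting bound of [1, Theorem 9]: there are fewer than $4^{M+1}$ sequences of at most $M$ moves. For the second, each column of the matrix needs a blocked cell above it and one below it. For the third, a box in which any particle can move has an extra row or column. Without an obstacle, every move merely translates the matrix. ∎

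The workspace $W(a,b)$ meets the third bound exactly. It meets the first two up to constant factors, since it has $2(a+b)+7$ obstacles including its walls.

## 8 Conclusion

For matrices whose sides both exceed an absolute constant, the optimal number of moves for arbitrary permutations is attained in the smallest possible box, with one obstacle.

The constants in our proof, including $a_0$, are very large, and we have not tried to reduce them. It remains open for which small $a$ the box $W(a,b)$ performs all permutations. For $b>a^{3/2}$, Theorem 1 proves only that short sequences exist. An efficient version of Lemma 14 would give an algorithm for all aspect ratios. Finally, our matrix keeps its dimensions, whereas [1, Theorem 8] can also reshape it. How many obstacles does a single box need in order to produce every rectangular arrangement of $N$ particles?
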